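# Distribution-valued Double Machine Learning: A Short Proof of the Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Leung, Li and Wu (2025) estimate the effect of a continuous treatment on a distribution-valued outcome by a cross-fitted kernel estimator. Their main theorem asserts a linear expansion and a Gaussian limit in $L^2[0,1]$. We give a short, self-contained proof. We compare the estimator with a score built from kernel-smoothed nuisance functions, which is exactly doubly robust at every bandwidth. One algebraic identity and one variance bound then replace the original five-term remainder analysis. We also show that the printed hypotheses need two corrections. A conditional first moment must be a second moment, as in the original proof. The Gaussian limit needs a further condition, which we give in necessary and sufficient form. Counterexamples show that neither correction can be omitted.

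**Keywords:** causal inference, continuous treatment, double machine learning, Wasserstein space, central limit theorem.

## 1. Introduction

A lending platform that changes a customer's credit limit may change the whole distribution of that customer's purchases. Leung, Li and Wu (2025), henceforth LLW, study this question by treating each customer's outcome as a point of the Wasserstein space. Their target is the quantile function of the barycenter of the potential outcomes, and their estimator is called Dist-DML. Their bandwidth rule and confidence bands are derived from their Theorem 1, which describes its large-sample law.

The proof of that theorem is long. It splits the error into five terms, subdivides them, and expands kernel integrals separately in the pieces. Much of this work arises because the residuals at the true nuisance functions are only approximately centered when the bandwidth is positive. The proof ends with a one-sentence appeal to the central limit theorem, although the summands form a triangular array in an infinite-dimensional space.

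We change the point of comparison. If the propensity score and the regression are smoothed with the estimator's own kernel, the residuals are exactly centered, as they are for a discrete treatment. The estimator and its oracle version are then two perturbations of one score, and a single lemma handles both.

The paper has three contributions.

- **A short proof.** The nuisance errors are controlled by identity (3) and inequality (9). The Dist-DML proof uses one Taylor estimate, which is deterministic. The Hilbert-space limit is derived from the scalar Lindeberg theorem. No result of LLW is used.
- **Weaker rate and smoothness conditions.** Two derivatives suffice in place of three. The product of the nuisance errors may be $o((Nh)^{-1/2})$, as LLW remark after their theorem, rather than the $o(N^{-1/2})$ in its statement. Several of their convergence assumptions are not needed.
- **A corrected statement.** The theorem is false exactly as printed, even for bounded outcomes. Under the moment hypothesis that its proof uses, we prove the expansion with no additional assumption. We prove the Gaussian limit, with the bias and covariance of LLW, in every case in which it is true.

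## 2. Literature Review

### 2.1 Distributional Outcomes and Continuous Treatments

Lin, Kong and Wang (2023) developed doubly robust estimation in the Wasserstein space for a binary treatment, and Li et al. (2024) treated finitely many levels. For a continuous treatment and a scalar outcome, the kernel score used here appears in Kallus and Zhou (2018) and Su, Ura and Zhang (2019).

Colangelo and Lee (2020) proved the scalar version of the theorem under cross-fitting. They work at the unsmoothed nuisance functions, where orthogonality holds only as $h\to0$. Bhattacharjee et al. (2025) study the cross-fitted estimator for outcomes embedded in a Hilbert space. These two papers and LLW contain the closest earlier results.

### 2.2 Tilted Interventions and Limit Theorems

The smoothed score is not new. With an exponential weight in place of the kernel, it is the influence function for the tilted interventions of Díaz and Hejazi (2020) and Schindl, Shen and Kennedy (2024); see especially Remark 3 of the latter. Those authors use it to construct estimators, including one for the dose-response curve. We use it to analyze the existing kernel estimator and its oracle version together, a use we have not seen before.

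Conditioning on the training folds is the standard argument of Chernozhukov et al. (2018). Lemma 3 is a classical type of Hilbert-space limit theorem; compare Kundu, Majumdar and Mukherjee (2000). We include its proof.

## 3. Preliminary Background

### 3.1 Notation

The units $(X_i,A_i,\mathcal Y_i)$, $i\le N$, are independent copies of $(X,A,\mathcal Y)$. Here $X$ is a covariate vector, $A\in\mathcal A\subset\mathbb R$ is the treatment, and $\mathcal Y$ is a distribution function. Its quantile function $Z=\mathcal Y^{-1}$ belongs to $\mathcal H=L^2[0,1]$, whose norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Let $p(s|x)$ be the conditional density of $A$, set to zero outside $\mathcal A$. Write $\mathbb E_{s,x}$ for expectation given $A=s$ and $X=x$, and put
$$m(s;x)=\mathbb E_{s,x}Z,\qquad v(s;x)=\mathbb E_{s,x}\|Z\|^2 .$$
Fix a level $a$ in the interior of $\mathcal A$, as the expansions in LLW also require. Write $p_0(x)=p(a|x)$ and $m_0(x)=m(a;x)$. Primes on $p$ and $m$ denote derivatives in $s$ at $a$.

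For a real or $\mathcal H$-valued function $g$ of $x$, let $\|g\|_2^2=\int\|g(x)\|^2\,dF_X(x)$. The sample average is $\mathbb P_N$, weak convergence is $\Rightarrow$, and $\mathbb E[V;E]$ means $\mathbb E[V\mathbf 1_E]$. The letter $C$ and the symbol $\lesssim$ denote constants that do not depend on $N$, $h$ or $x$.

### 3.2 Causal Assumptions

Let $\mathcal Y(s)$ be the potential outcome at level $s$.

**Assumption 1 (Consistency and ignorability).** $\mathcal Y=\mathcal Y(A)$, and $\mathcal Y(s)$ is independent of $A$ given $X$. As usual for a continuous treatment, the law of $\mathcal Y$ given $(A,X)=(s,x)$ is accordingly taken to be that of $\mathcal Y(s)$ given $X=x$.

**Assumption 2 (Overlap).** $p_0(x)\ge c>0$ for all $x$.

### 3.3 Wasserstein Space

Let $\mathcal I$ be a closed interval, possibly unbounded. The space $\mathcal W_2(\mathcal I)$ consists of the distribution functions on $\mathcal I$ with finite second moment. Its metric satisfies
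$$\mathbb D_2(\lambda_1,\lambda_2)=\|\lambda_1^{-1}-\lambda_2^{-1}\|$$
(Villani, 2003, Theorem 2.18). Passing to quantile functions therefore identifies it with the closed convex set of nondecreasing $\mathcal I$-valued elements of $\mathcal H$.

## 4. Distributional Outcome Framework

### 4.1 Dist-APO

The distributional average potential outcome $\Theta(a)$ is the quantile function of the minimizer of $\lambda\mapsto\mathbb E\,\mathbb D_2(\mathcal Y(a),\lambda)^2$.

**Proposition 1.** *If Assumption 1 holds and $v$ is bounded, then $\Theta(a)=\mathbb E\,m_0(X)$.*

All deferred proofs are in the Appendix.

### 4.2 Dist-DML Estimator

Let $K$ be a symmetric kernel with
$$\int K=1,\qquad \int(1+u^2)|K(u)|\,du<\infty,\qquad \int K^2<\infty .$$
Every kernel listed by LLW qualifies. Put $\kappa=\int u^2K(u)\,du$ and $K_h(t)=K(t/h)/h$. For an $\mathcal H$-valued function $g$ and a positive function $q$, define the score
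$$\phi(g,q)=g(X)+\frac{K_h(A-a)}{q(X)}\{Z-g(X)\}.$$
The oracle score of LLW is $\varphi=\phi(m_0,p_0)$.

Split the indices into a fixed number of nonrandom folds $\mathcal D_k$. The estimates $\hat m^k$ of $m_0$ and $\hat p^k$ of $p_0$ are trained outside $\mathcal D_k$, and are independent of $(X_i,A_i,Z_i)_{i\in\mathcal D_k}$. With $\hat Z_i$ an estimate of $Z_i$, the estimator is
$$\hat\Theta^{DML}(a)=\frac1N\sum_k\sum_{i\in\mathcal D_k}\Big[\hat m^k(X_i)+\frac{K_h(A_i-a)}{\hat p^k(X_i)}\{\hat Z_i-\hat m^k(X_i)\}\Big].$$

### 4.3 Smoothed Dist-DML Form

Define the smoothed nuisance functions
$$p_h(x)=\mathbb E[K_h(A-a)\mid X=x],\qquad m_h(x)=\frac{\mathbb E[K_h(A-a)Z\mid X=x]}{p_h(x)} .$$
Lemma 1 will show that $p_h\ge c/2$ for small $h$. These functions appear only in the analysis and are never estimated. Put
$$w=\frac{K_h(A-a)}{p_h(X)},\qquad U=w\{Z-m_h(X)\}.\tag{1}$$
Then $\phi(m_h,p_h)=m_h(X)+U$, and by construction
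$$\mathbb E[w\mid X]=1,\qquad \mathbb E[U\mid X]=0 .\tag{2}$$

**Proposition 2.** *Let $r=p_h/q$ and $d=g-m_h$, both evaluated at $X$. Then $\Delta=\phi(g,q)-\phi(m_h,p_h)$ satisfies*
$$\Delta=(r-1)U+(1-rw)d,\qquad \mathbb E[\Delta\mid X]=(1-r)d .\tag{3}$$

*Proof.* We have $\phi(g,q)=m_h+d+rw(Z-m_h-d)=m_h+d+rU-rwd$. Subtract $m_h+U$ and apply (2). ∎

The conditional mean in (3) is exactly a product of two errors, with no smoothing remainder.

## 5. Theory

We first state the regularity conditions.

**Assumption 3 (Smoothness).** $p(s|x)$ is bounded. On a fixed neighborhood of $a$, the maps $s\mapsto p(s|x)$ and $s\mapsto m(s;x)\in\mathcal H$ are twice continuously differentiable, with derivatives bounded uniformly in $(s,x)$.

**Assumption 4 (Second moment).** $v(s;x)$ is bounded, and it is continuous in $s$ at $a$.

LLW print a boundedness and $\mathcal C^3$ hypothesis for $\mathbb E_{s,x}\|Z\|$. Their proof applies it to $\mathbb E_{s,x}\|Z\|^2$, in the bound for their term $\mathrm I_{1-1}$. Assumption 4 is weaker than the hypothesis they use there. Example 2 shows that the printed version is not enough.

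Let $\tilde m^k$ be the regression that would be fitted from the exact outcomes, and put
$$\rho_m=\max_k\|\tilde m^k-m_0\|_2,\qquad \rho_p=\max_k\|\hat p^k-p_0\|_2 .$$
These are no larger than the corresponding quantities in LLW. Each of the next three conditions follows from their convergence assumption with the same number.

**Convergence Assumption 1.** $\max_i\mathbb E\|\hat Z_i-Z_i\|^2=o(N^{-1})$.

**Convergence Assumption 2.** For each $k$, $\inf_x\hat p^k(x)\ge c/2$ with probability tending to one.

**Convergence Assumption 3.** For each $k$, $\|\hat m^k-\tilde m^k\|_2=O_P(N^{-1})$.

The bias and covariance are those given by LLW:
$$B_a=\frac\kappa2\,\mathbb E\Big[m''(X)+\frac{2m'(X)p'(X)}{p_0(X)}\Big],\qquad
C^{lea}(t,t')=\Big(\int K^2\Big)\,\mathbb E\Big[\frac{\operatorname{Cov}_{a,X}(Z(t),Z(t'))}{p_0(X)}\Big].$$
The covariance has finite trace, so it defines a centered Gaussian element $G$ of $\mathcal H$.

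This covariance involves only the level $a$, whereas the data come from neighboring levels. The following condition links the two. It is absent from LLW, and Example 1 shows that it cannot simply be dropped.

**Assumption 5 (Local regularity).** For every $x$ and every $f\in\mathcal H$:

1. $\mathbb E_{s,x}\langle Z,f\rangle^2$ is continuous in $s$ at $a$;
2. $\mathbb E_{s,x}[\|Z\|^2;\|Z\|>M]\to0$ as $(s,M)\to(a,\infty)$.

Part 2 is automatic if $\mathcal I$ is bounded, or if a conditional moment of order greater than two is bounded.

**Theorem 1.** *Let $h\to0$, $Nh\to\infty$ and $Nh^5=O(1)$. Suppose that Assumptions 1–4 and Convergence Assumptions 1–3 hold, and that*
$$\rho_m=o_P(1),\qquad \rho_p=o_P(1),\qquad \rho_m\rho_p=o_P\big((Nh)^{-1/2}\big).$$
*Put $T_N=\sqrt{Nh}\,\{\hat\Theta^{DML}(a)-\Theta(a)-h^2B_a\}$ and $\xi=\sqrt h\,U$.*

*(i) In $\mathcal H$,*
$$\sqrt{Nh}\,\{\hat\Theta^{DML}(a)-\Theta(a)\}=\sqrt{Nh}\,\{\mathbb P_N\varphi-\Theta(a)\}+o_P(1),\tag{4}$$
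$$T_N=N^{-1/2}\sum_{i=1}^N\xi_i+o_P(1).\tag{5}$$

*(ii) If Assumption 5 also holds, then $T_N\Rightarrow G$ in $\mathcal H$.*

*(iii) Whether or not Assumption 5 holds, $T_N\Rightarrow G$ if and only if, for all $f\in\mathcal H$ and $\varepsilon>0$,*
$$\mathbb E\langle\xi,f\rangle^2\to\mathbb E\langle G,f\rangle^2,\qquad
\mathbb E\big[\langle\xi,f\rangle^2;\ |\langle\xi,f\rangle|>\varepsilon\sqrt N\big]\to0 .\tag{6}$$

Equation (4) and the limit in (ii) are the two assertions of LLW. Part (iii) shows that Assumption 5 is only a convenient way to check (6), and that no proof can reach their limit in a case where (6) fails. Part (i) does not use the continuity of $v$, so for bounded $\mathcal I$ it holds under their hypotheses exactly as printed.

In their appendix, LLW extend the theorem to the Dist-IPW estimator $\hat\Theta^{IPW}(a)$, obtained by setting $\hat m^k=0$. The same tools cover it.

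**Corollary 1.** *Suppose that the bandwidth conditions of Theorem 1, Assumptions 1–4 and Convergence Assumptions 1–2 hold, and that $\rho_p=o_P((Nh)^{-1/2})$. Then (4) holds for $\hat\Theta^{IPW}(a)$ with $\varphi=\phi(0,p_0)$. Under Assumption 5,*
$$\sqrt{Nh}\,\{\hat\Theta^{IPW}(a)-\Theta(a)-h^2B_a^{IPW}\},\qquad B_a^{IPW}=B_a+\frac\kappa2\,\mathbb E\Big[\frac{m_0(X)p''(X)}{p_0(X)}\Big],$$
*converges weakly to a centered Gaussian element. Its covariance is $C^{lea}$ with $\mathbb E_{a,X}[Z(t)Z(t')]$ in place of the conditional covariance.*

## 6. Counterexamples

Both examples satisfy all the printed hypotheses of LLW. They share the following design:

- there are no covariates, and $A$ is uniform on $[-1,1]$ and independent of the potential outcomes;
- $a=0$, $K=\frac12\mathbf 1_{[-1,1]}$ and $h=N^{-1/5}$;
- the outcomes are observed exactly, and $\hat m^k=\tilde m^k=m_0$.

In both, $m(s)$ does not depend on $s$. Hence $B_a=0$, and the choice $\hat p^k=p_0=\frac12$ gives
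$$T_N=(Nh)^{-1/2}\sum_{i=1}^N\mathbf 1\{|A_i|\le h\}(Z_i-m_0).\tag{7}$$

**Example 1 (Bounded outcomes with no weak limit).** Let $\ell(t)=\sqrt3(2t-1)$, so that $1$ and $\ell$ are orthonormal. For $\beta\ge0$, the function $Z=\alpha+\beta\ell$ is a quantile function. Consider two laws for $(\alpha,\beta)$:

- $P_1$ gives mass $\frac12$ to each of $(\pm\frac{\sqrt3}2,\frac12)$;
- $P_2$ gives mass $\frac12$ to $(0,1)$ and mass $\frac14$ to each of $(\pm1,0)$.

Under both laws, $\|Z\|=1$ and $\mathbb EZ=\ell/2$. However, $\mathbb E\alpha^2$ equals $\frac34$ under $P_1$ and $\frac12$ under $P_2$.

Let $J=\bigcup_{j\ge0}(4^{-j}/2,\,4^{-j}]$. Give the potential outcome at level $s$ the law $P_1$ if $|s|\in J$, and $P_2$ otherwise. Then $m(s)$ and all conditional moments of $\|Z\|$ are constant in $s$, so Assumption 4 holds as well. By (7),
$$\operatorname{Var}\langle T_N,1\rangle=\frac12+\frac{|J\cap[0,h]|}{4h}.$$
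Take $N=32^n$, so that $h=2^{-n}$. The variance is $\frac23$ for even $n$ and $\frac7{12}$ for odd $n$. The summands of $\langle T_N,1\rangle$ are centered and bounded by $(Nh)^{-1/2}\to0$. Lindeberg's theorem therefore gives two different normal limits along the two subsequences, and $T_N$ has no weak limit.

**Example 2 (A first moment does not give the expansion).** Let $\mathcal Y(s)$ be the point mass at $\zeta(s)$. For $s\ne0$, let $\zeta(s)$ equal each of $\pm|s|^{-1/4}$ with probability $|s|^{1/4}/2$, and $0$ otherwise. Let $\zeta(0)=\pm1$ with equal probabilities. Then $m(s)=0$ and $\mathbb E_s\|Z\|=1$ for all $s$.

The variable $h^{-1/2}\mathbf 1\{|A|\le h\}\zeta(A)$ has variance $\frac43h^{-1/4}$ and third absolute moment $2h^{-1}$. Its Lyapunov ratio is of order $N^{-1/2}h^{-5/8}=N^{-3/8}$. Hence the real-valued sum (7), multiplied by $h^{1/8}$, converges to $\mathcal N(0,\frac43)$. In particular, (7) is not tight.

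Now take $\hat p^k=1/\{2(1+h^{1/8})\}$. Then $\rho_p\to0$ and $\rho_m=0$. The remainder in (4) is exactly $h^{1/8}$ times (7), so it does not tend to zero.

## 7. Conclusion

At a fixed bandwidth, the Dist-DML score is exactly doubly robust around the smoothed nuisance functions. Taking that score as the reference reduces the analysis to a deterministic smoothing estimate, a variance bound and a limit theorem for centered summands. It also explains the form of $B_a$: since $m_h$ is the population Nadaraya–Watson regression, $B_a$ is its usual bias averaged over the covariates.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $Z(a)=\mathcal Y(a)^{-1}$. By Assumption 1, $\mathbb E\|Z(a)\|^2=\mathbb E\,v(a;X)<\infty$ and $\mathbb EZ(a)=\mathbb E\,m_0(X)$. This mean is a quantile function, because the quantile functions form a closed convex set. For every $z\in\mathcal H$,
$$\mathbb E\|Z(a)-z\|^2=\mathbb E\|Z(a)-\mathbb EZ(a)\|^2+\|\mathbb EZ(a)-z\|^2 .$$
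So the mean is the unique minimizer. ∎

### A.2 Proof of Theorem 1

We use three lemmas. Throughout, $h\le1$ is sufficiently small. The substitution $s=a+hu$ shows that, for any nonnegative $\psi=\psi(A,X,Z)$,
$$h\,\mathbb E[w^2\psi\mid X=x]=\int K(u)^2\,\frac{p(a+hu|x)}{p_h(x)^2}\,\mathbb E_{a+hu,x}[\psi]\,du .\tag{8}$$

**Lemma 1 (Smoothing).** *Uniformly in $x$,*
$$|p_h-p_0|+\|m_h-m_0\|\le Ch^2,\qquad h\,\mathbb E[w^2+\|U\|^2\mid X=x]\le C .$$
*Moreover, $\mathbb E\,m_h(X)=\Theta(a)+h^2B_a+o(h^2)$.*

*Proof.* Let $F(s)$ be either $p(s|x)$ or $p(s|x)\{m(s;x)-m_0(x)\}$, set to zero outside $\mathcal A$. Taylor's theorem near $a$, and boundedness away from $a$, give
$$\|F(a+t)-F(a)-tF'(a)\|\le Ct^2\qquad\text{for all }t\in\mathbb R .$$
Since $\int K=1$ and $\int uK(u)\,du=0$,
$$\frac1{h^2}\Big\{\int K(u)F(a+hu)\,du-F(a)\Big\}=\int K(u)\,\frac{F(a+hu)-F(a)-huF'(a)}{h^2}\,du .$$
The right side is uniformly bounded, and it tends to $\kappa F''(a)/2$ by dominated convergence.

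For the first choice of $F$, the expression in braces is $p_h-p_0$. Hence $p_h=p_0+O(h^2)\ge c/2$. For the second choice it is $p_h(m_h-m_0)$, and $F''(a)=p_0m''+2p'm'$. Hence $(m_h-m_0)/h^2$ is bounded and tends pointwise to $\frac\kappa2(m''+2m'p'/p_0)$. Bounded convergence and Proposition 1 give the expansion of $\mathbb E\,m_h(X)$.

Finally, $p$, $1/p_h$, $m_h$ and $v$ are bounded, so (8) with $\psi=1+\|Z-m_h(X)\|^2$ gives the moment bound. ∎

**Lemma 2 (Stability).** *Let $\mathcal D\subset\{1,\dots,N\}$, and let the random functions $(g,q)$ be independent of $(X_i,A_i,Z_i)_{i\in\mathcal D}$. Put $\epsilon_g=\|g-m_0\|_2$ and $\epsilon_q=\|q-p_0\|_2$. Suppose that $\inf q\ge c/2$ with probability tending to one, and that $\epsilon_g+\epsilon_q+\sqrt{Nh}\,\epsilon_g\epsilon_q=o_P(1)$. Then*
$$\sqrt{h/N}\,\sum_{i\in\mathcal D}\{\phi_i(g,q)-\phi_i(m_h,p_h)\}=o_P(1).$$

*Proof.* Condition on $(g,q)$, on the event $\inf q\ge c/2$, and use the notation of Proposition 2. Then $r$ is bounded, and Lemma 1 gives
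$$\|r-1\|_2\lesssim\epsilon_q+h^2,\qquad \|d\|_2\lesssim\epsilon_g+h^2 .$$
The $\Delta_i$ are conditionally independent and identically distributed, and $|\mathcal D|\le N$. Therefore
$$\mathbb E\Big\|\sqrt{h/N}\sum_{i\in\mathcal D}\Delta_i\Big\|^2\le h\,\mathbb E\|\Delta\|^2+Nh\,\|\mathbb E\Delta\|^2\lesssim\|r-1\|_2^2+\|d\|_2^2+Nh\,\|r-1\|_2^2\,\|d\|_2^2 .\tag{9}$$
The last step uses (3), with the moment bound of Lemma 1 for $\mathbb E\|\Delta\|^2$ and Cauchy–Schwarz for $\mathbb E\Delta$. The right side is $o_P(1)$, because
$$\sqrt{Nh}\,(\epsilon_q+h^2)(\epsilon_g+h^2)=\sqrt{Nh}\,\epsilon_q\epsilon_g+\sqrt{Nh^5}\,(\epsilon_q+\epsilon_g+h^2)=o_P(1).$$
The conditional Markov inequality finishes the proof. ∎

The third lemma uses the scalar Lindeberg–Feller theorem (Kallenberg, 2002, Theorem 5.12) in the following form. For each $N$, let $\eta_1,\dots,\eta_N$ be independent copies of a centered real variable $\eta=\eta^{(N)}$, with $\mathbb E\eta^2\to\sigma^2<\infty$. Then $N^{-1/2}\sum_i\eta_i\Rightarrow\mathcal N(0,\sigma^2)$ if and only if $\mathbb E[\eta^2;|\eta|>\varepsilon\sqrt N]\to0$ for every $\varepsilon>0$. When $\sigma=0$, both statements hold trivially.

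**Lemma 3 (Gaussian limit).** *For each $N$, let $\xi_1,\dots,\xi_N$ be independent copies of a centered $\xi=\xi^{(N)}$ in $\mathcal H$. Let $G$ be a centered Gaussian element with $\mathbb E\|\xi\|^2\to\mathbb E\|G\|^2$. Then $S_N=N^{-1/2}\sum_i\xi_i\Rightarrow G$ if and only if (6) holds.*

*Proof.* Assume (6). Let $\Pi_n$ be the projection onto the first $n$ vectors of an orthonormal basis $(e_j)$. Lindeberg's theorem and the Cramér–Wold device give $\Pi_nS_N\Rightarrow\Pi_nG$. Also,
$$\mathbb E\|S_N-\Pi_nS_N\|^2=\mathbb E\|\xi\|^2-\sum_{j\le n}\mathbb E\langle\xi,e_j\rangle^2\longrightarrow\mathbb E\|G-\Pi_nG\|^2 .$$
So for every bounded 1-Lipschitz $\Phi:\mathcal H\to\mathbb R$,
$$\limsup_N|\mathbb E\Phi(S_N)-\mathbb E\Phi(G)|\le2\big(\mathbb E\|G-\Pi_nG\|^2\big)^{1/2}.$$
Letting $n\to\infty$ gives $S_N\Rightarrow G$.

The converse is needed only for part (iii). Let $S_N\Rightarrow G$ and $\|f\|=1$. By weak convergence, $\liminf_N\mathbb E\Psi(S_N)\ge\mathbb E\Psi(G)$ for both of the nonnegative continuous functions $\Psi(z)=\langle z,f\rangle^2$ and $\Psi(z)=\|z\|^2-\langle z,f\rangle^2$. The sum of the two expectations converges to $\mathbb E\|G\|^2$, so each converges to its value at $G$. This gives the first limit in (6). The Lindeberg–Feller theorem gives the second. ∎

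**Proof of Theorem 1.**

*Step 1: the estimated outcomes.* On the event that every $\hat p^k\ge c/2$, replacing each $\hat Z_i$ by $Z_i$ changes $\sqrt{Nh}\,\hat\Theta^{DML}(a)$ by at most
$$C\sqrt{h/N}\,\sum_{i=1}^N|w_i|\,\|\hat Z_i-Z_i\|$$
in norm. By Cauchy–Schwarz and Lemma 1, this bound has expectation at most
$$C\,(h\,\mathbb Ew^2)^{1/2}\big(N\max_i\mathbb E\|\hat Z_i-Z_i\|^2\big)^{1/2}=o(1).$$
We may therefore make the replacement.

*Step 2: the expansion.* The triangle inequality gives $\|\hat m^k-m_0\|_2\le\rho_m+O_P(N^{-1})$. So Lemma 2 applies to each fold with $(g,q)=(\hat m^k,\hat p^k)$. It also applies to the whole sample with $(g,q)=(m_0,p_0)$. Consequently, both $\hat\Theta^{DML}(a)$ and $\mathbb P_N\varphi$ equal
$$\mathbb P_Nm_h(X)+\mathbb P_NU+o_P\big((Nh)^{-1/2}\big).$$
This proves (4). Since $m_h$ is bounded, Lemma 1 gives
$$\mathbb P_Nm_h(X)=\Theta(a)+h^2B_a+o(h^2)+O_P(N^{-1/2}).$$
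The last two terms vanish after multiplication by $\sqrt{Nh}$, which proves (5).

*Step 3: the limit.* By (2), $\xi=\sqrt h\,U$ is centered. Take $\psi=\|Z-m_h(X)\|^2$ in (8). The inner expectation is
$$v(a+hu;x)-2\langle m(a+hu;x),m_h(x)\rangle+\|m_h(x)\|^2 .$$
It is bounded and tends to $\mathbb E_{a,x}\|Z-m_0(x)\|^2$. Also $p(a+hu|x)/p_h(x)^2$ is bounded and tends to $1/p_0(x)$. Dominated convergence in $(u,x)$ gives $\mathbb E\|\xi\|^2\to\mathbb E\|G\|^2$. Lemma 3 and (5) now prove (iii).

For (ii), we check (6) under Assumption 5. The same computation with $\psi=\langle Z-m_h(X),f\rangle^2$, using part 1 of that assumption, gives the first limit.

For the second limit, it suffices to show that $\mathbb E[\|\xi\|^2;\|\xi\|>\varepsilon\sqrt N]\to0$ for every $\varepsilon>0$. When $A=a+hu$ and $K(u)\ne0$, the event $\|\xi\|>\varepsilon\sqrt N$ forces
$$\|Z\|>M_N(u):=\frac{c\,\varepsilon\sqrt{Nh}}{2|K(u)|}-C,$$
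and $M_N(u)\to\infty$ because $Nh\to\infty$. By (8),
$$\mathbb E\big[\|\xi\|^2;\|\xi\|>\varepsilon\sqrt N\big]\lesssim\mathbb E\int K(u)^2\,\mathbb E_{a+hu,X}\big[1+\|Z\|^2;\ \|Z\|>M_N(u)\big]\,du .$$
The inner expectation is bounded, and it tends to zero by part 2 of Assumption 5. Dominated convergence proves (6), and hence (ii). ∎

### A.3 Proof of Corollary 1

Step 1 above is unchanged. Next, on the event $\hat p^k\ge c/2$, replacing $\hat p^k$ by $p_0$ changes the contribution of fold $k$ to the estimator by at most
$$\frac CN\sum_{i\in\mathcal D_k}|\hat p^k(X_i)-p_0(X_i)|\;|K_h(A_i-a)|\;\|Z_i\| .$$
Since $\mathbb E[\,|K_h(A-a)|\,\|Z\|\mid X]\le C$, the expectation of this bound given $\hat p^k$ is at most $C\rho_p=o_P((Nh)^{-1/2})$. This proves the expansion.

The Taylor estimate in Lemma 1, applied to $F(s)=p(s|x)m(s;x)$, gives
$$\mathbb E\,\phi(0,p_0)=\Theta(a)+h^2B_a^{IPW}+o(h^2).$$
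Step 3, with $(0,p_0)$ in place of $(m_h,p_h)$, gives the second-moment limits and the Lindeberg condition for $\sqrt h\,\phi(0,p_0)$, with the stated covariance. Subtracting the mean of this variable, which is $O(\sqrt h)$, affects none of these limits. Lemma 3 completes the proof. ∎
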